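# The Exact Cost of Removing the Dual Network from Off-policy Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural gradient temporal difference (GTD) learning trains a second network as an adversary. We determine the cost of using ordinary loss minimization instead. Let $\gamma$ be the discount factor, let $\bar\rho$ bound the importance ratio, assume $\gamma\sqrt{\bar\rho}\in[1/2,1)$, and set
$$p=\frac{\pi}{\arccos(\gamma\sqrt{\bar\rho})}.$$
The largest excess risk at which a normalized loss can guarantee relative value error $\epsilon$ on every MDP lies between $(\epsilon/200)^p$ and $(200\epsilon)^p$. The impossibility result assumes nothing about the size, smoothness or convexity of the loss, and an explicit least-squares loss matches it. The min-max formulation has exponent $2$, whereas $p$ grows as the square root of the effective horizon $H$. With $M$ successive minimizations, the exponent lies between $p/M$ and $p/M+2$. At polynomial precision, policy evaluation therefore takes $\widetilde\Theta(\sqrt H)$ rounds of supervised learning.

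## 1 Introduction

Policy evaluation has no obvious training loss. The squared temporal difference (TD) error is biased when transitions are random [Baird, 1995], and the mean squared Bellman error (MSBE) is not an average over single transitions. Two remedies are standard. Fitted value iteration solves a long sequence of regressions against frozen targets [Munos and Szepesvári, 2008]. GTD and its relatives add a dual function and solve a min-max problem [Antos et al., 2008, Sutton et al., 2009, Dai et al., 2018]. Wai et al. [2020] take the second route with two over-parameterized neural networks (NNs), and prove global convergence for a regularized MSBE.

Once extra networks of unlimited width are allowed, it is unclear why they should be adversaries. They might instead help to minimize one well-designed loss, to which the theory of supervised learning would then apply. This paper shows that such a loss exists, and finds the precision to which the best one must be minimized. The results are as follows.

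- We construct a least-squares loss on single transitions for which excess risk $\eta$ implies relative value error $O(\eta^{1/p})$. It uses no adversary, frozen target or double sampling. Its number of output heads is independent of the state space.
- We prove that every loss incurs error $\Omega(\eta^{1/p})$. This covers arbitrary auxiliary networks and learned models, and also bounded losses on minibatches. It holds on-policy with rewards $\pm1$.
- We determine, up to absolute constants, how many successive minimizations are needed at polynomially small or finer precision. The order is $\sqrt H$ up to logarithms at polynomial precision. Fitted value iteration uses $H\log(1/\epsilon)$.

**Related Works** Sutton and Barto [2018, §11.6] show that the MSBE cannot be learned from features alone. Ollivier [2018] shows that TD learning minimizes a loss when the chain is reversible. Feng et al. [2019] give a consistent kernel loss on pairs of transitions. Elicitation complexity counts the parameters that an exactly consistent loss needs [Frongillo and Kash, 2021]. We leave the number of parameters free and study the conversion of excess risk into error, as in surrogate calibration [Bartlett et al., 2006] and learning reductions [Langford and Zadrozny, 2005]. We know of no earlier horizon-dependent lower bound on this conversion that holds for all losses.

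Several ingredients are borrowed. Concus and Golub [1976] and Widlund [1978] solve nonsymmetric systems by repeated symmetric solves. For the Bellman equation their method takes $O(\sqrt H\log(1/\epsilon))$ exact solves, so this order is classical for many rounds. Our quadratic forms are magnetic Laplacians [Lieb and Loss, 1993]. Continuation from Hermitian to non-Hermitian operators is used in lattice field theory [de Forcrand and Philipsen, 2002], and our continuation formula is of Carleman type [Aizenberg, 1993].

In the lower bound, hiding an MDP behind its aggregation follows Foster et al. [2022] and Jia et al. [2024]. Testing uniform convexity with martingales goes back to Pisier [1975]. Feischl [2022] relates the increments of Galerkin solutions to triangular factorizations. Our extremal example is a smoothed Fisher–Hartwig symbol [Böttcher and Silbermann, 2006].

## 2 Markov Decision Process

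Let $\mathsf S,\mathsf A$ be finite state and action spaces of any size, and let $\gamma\in(0,1)$. The target policy $\pi_e$ and the behavior policy $\pi_b$ satisfy $\pi_e\le\bar\rho\,\pi_b$. A transition is $\omega=(s,a,r,s')$, with importance ratio $\rho=\pi_e(a|s)/\pi_b(a|s)$.

**H1.** *A problem is a finitely supported law $Q$ of $\omega$ under which $s$ and $s'$ have the same law $\mu$, the action is drawn from $\pi_b(\cdot|s)$, and $\mathbb E[\rho r^2]\le1$.*

**H2.** *The number $\lambda:=\gamma\sqrt{\bar\rho}$ lies in $[1/2,1)$.*

Thus $Q$ describes one transition of an MDP at stationarity. The on-policy case is $\bar\rho=1$, $\lambda=\gamma$. Put
$$H=\frac1{1-\lambda},\qquad \alpha=\arccos\lambda,\qquad \vartheta=\frac\pi2-\alpha,\qquad p=\frac\pi\alpha .$$
Then $p\ge3$. Since $2\alpha^2/\pi^2\le1-\cos\alpha\le\alpha^2/2$, we also have
$$\sqrt{2H}\le p\le\pi\sqrt{H/2}.\tag{1}$$

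Norms and adjoints are taken in $L^2(\mu)$, with $\langle f,g\rangle=\mathbb E_\mu[\bar fg]$. Define
$$Pf(s)=\mathbb E[\rho f(s')|s],\qquad \bar r(s)=\mathbb E[\rho r|s],\qquad T=I-\gamma P.$$
Jensen's inequality gives $\|P\|\le\sqrt{\bar\rho}$ and $\|\bar r\|\le1$. The value function of $\pi_e$ is $V_Q=T^{-1}\bar r$, so $\|V_Q\|\le H$. The *error* of an estimate $v$ is $\|v-V_Q\|/H$.

### 2.1 Policy Evaluation by Loss Minimization

A *loss* is any function $\ell(y;\omega)\in[0,\infty)$, where $y$ ranges over an arbitrary set. Write
$$L(y;Q)=\mathbb E_Q[\ell(y;\omega)],\qquad L^\star(Q)=\inf_yL(y;Q).$$
An answer $y$ is *$\eta$-valid* for $Q$ if
$$L(y;Q)\le L^\star(Q)+\eta\quad\text{or}\quad L^\star(Q)>1.\tag{2}$$
The second alternative fixes the scale: precision $\eta$ is promised only for losses whose optimal risk is at most one. Every loss with values in $[0,1]$ qualifies. For an NN, $\eta$ is the sum of the approximation, estimation and optimization errors.

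An *$M$-round reduction* knows the spaces, the policies and $\gamma$. In round $j$ it chooses a loss as an arbitrary function of the earlier answers, and receives an $\eta$-valid answer $y_j$. It then outputs an estimate that is an arbitrary function of $y_1,\dots,y_M$.

Let $\eta_M(\epsilon)$ be the supremum of the $\eta\in(0,1]$ with the following property. For all spaces and policies as above, some $M$-round reduction has error at most $\epsilon$ on every problem and for all $\eta$-valid answers.

**Remark 1.** *The residual gradient method, joint training with auxiliary tasks, and fitting a model and planning in it are one-round reductions. Each update of a target network starts a new round.*

**Remark 2.** *With an unrestricted dual function and no regularizer, the objective of Wai et al. [2020] is*
$$J(v)=\max_w\mathbb E\big[\rho\,w(s)(v(s)-r-\gamma v(s'))-\tfrac12w(s)^2\big]=\tfrac12\|Tv-\bar r\|^2 .$$
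*Here $J(0)\le1/2$, and $J(v)\le\eta$ implies error at most $\sqrt{2\eta}$. The min-max formulation thus has exponent $2$ at every horizon.*

**Phase Extrapolation Algorithm.** For $F:\mathsf S\to\mathbb C$, define two squared residuals in which a phase replaces the discount:
$$q_\pm(F)=\rho\,\big|F(s)-e^{\pm i\alpha}F(s')/\sqrt{\bar\rho}\big|^2+(1-\rho/\bar\rho)\,|F(s')|^2 .$$
The network has one complex head $F_x$ for each $x$ in a finite grid $\mathsf X\subset\Delta\mathbb Z$. Given a current estimate $v$, set $\delta_v=r+\gamma v(s')-v(s)$ and $Z=30H^2/\sin^2\alpha$. The loss is
$$\ell_v(F;\omega)=\frac\Delta Z\sum_{x\in\mathsf X}e^{-x^2}\Big[e^{-x}q_+(F_x)+e^{x}q_-(F_x)-2\rho\,\delta_v\operatorname{Re}F_x(s)+\frac{\cosh x}{2\sin^2\alpha}\rho\,\delta_v^2\Big].\tag{3}$$
It is a nonnegative convex quadratic in the outputs. For a parameter $\kappa>0$, the heads are combined with the weights
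$$c(x)=\frac{\Phi(x)-\Phi(x+i\pi)}{2\pi i\,\sinh(x-i\vartheta)},\qquad \Phi(z)=\exp\!\big(i\kappa(z-i\vartheta)-(z-i\pi/2)^2-\alpha^2\big).\tag{4}$$

---

**Algorithm 1** Phase extrapolation

1. **Input:** accuracy $\epsilon\in(0,1]$ and number of rounds $M$.
2. Set $v_0=0$ and $\kappa=\log(2/\epsilon)/(M\alpha)$. Take $\mathsf X,\Delta$ from Lemma 4.1.
3. **For** $j=1,\dots,M$, obtain an $\eta$-valid answer $F$ for $\ell_{v_{j-1}}$ and set
$$v_j=v_{j-1}+4\Delta\sin\alpha\;\operatorname{Re}\sum_{x\in\mathsf X}c(x)F_x .$$
4. **Return** $v_M$.

---

For $M=1$ this is a single least-squares problem followed by a fixed linear readout.

## 3 The Optimal Precision for Loss Minimization

### 3.1 Matching Upper and Lower Bounds

We begin with the guarantee for Algorithm 1.

**Theorem 3.1.** *Assume H1, H2. Algorithm 1 has error at most $\epsilon$ whenever*
$$\eta\le\frac{1}{(200M)^2H}\Big(\frac\epsilon2\Big)^{2+(p-2)/M}.\tag{5}$$
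*It uses $O\big((\sqrt H\log(2/\epsilon)/M+\log H)^{3/2}\big)$ heads.*

The converse applies to every reduction.

**Theorem 3.2.** *Assume H2, and let $M,k\ge1$ and $\eta\in(0,1]$. There are finite spaces, policies, and a finite family of problems satisfying H1 with a common $\mu$, for which the following holds. Every $M$-round reduction has error at least*
$$\frac1{64}\Big(\frac{\eta}{25M}\Big)^{M/p}\tag{6}$$
*on some problem in the family, for some $\eta$-valid answers.*

*This remains true if the reduction may also use losses $\ell(y;\omega_1,\dots,\omega_k)\in[0,1]$ on $k$ independent transitions. If $\bar\rho=1$, all rewards in the family are $\pm1$.*

### 3.2 The Exact Exponent and the Number of Rounds

Together, the two theorems give the main result.

**Corollary 3.1.** *Assume H1, H2.*

- *(One loss.) For every $\epsilon\in(0,1]$,*
$$\Big(\frac\epsilon{200}\Big)^{p}\le\eta_1(\epsilon)\le(200\,\epsilon)^p,\qquad p=\frac\pi{\arccos(\gamma\sqrt{\bar\rho})}.\tag{7}$$
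- *(Many losses.) Let $\epsilon\le10^{-3}$ and $\eta\le(\epsilon/H)^8$. The least number $M^\star$ of rounds that guarantees error $\epsilon$ at precision $\eta$ satisfies*
$$\frac{2p}9\,\frac{\log(1/\epsilon)}{\log(1/\eta)}\le M^\star\le\Big\lceil4p\,\frac{\log(1/\epsilon)}{\log(1/\eta)}\Big\rceil.\tag{8}$$

**Discussion of Corollary 3.1.** On-policy, $p$ is about $7$, $22$ and $70$ for $\gamma=0.9$, $0.99$ and $0.999$. At any fixed accuracy $\epsilon<1/200$, the best loss must be minimized to precision $\exp(-\Theta(\sqrt H))$. By Remark 2, the dual network removes this exponential cost. Frozen targets also remove it, but by (8) only after order $\sqrt H/\log H$ updates. A bounded kernel or contrastive loss with a fixed batch size does not remove it.

These statements concern guarantees that are independent of the state space, and the hard instances are necessarily large. Indeed, on-policy with rewards $\pm1$, one can fit the full model by the log-loss divided by $\log(2|\mathsf S|)$. Pinsker's inequality then gives error at most $H\sqrt{2\eta\log(2|\mathsf S|)}$. So (7) is informative when the number of bits in a state is large compared with $1/\eta$.

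**Multi-step Samples.** Longer trajectory segments change the exponent only through the effective discount.

**Corollary 3.2.** *Let $\bar\rho=1$ and $\gamma^n\ge1/2$. If a loss may depend on $n$ consecutive transitions of the stationary chain, then*
$$\lim_{\epsilon\to0}\frac{\log\eta_1(\epsilon)}{\log\epsilon}=\frac\pi{\arccos(\gamma^n)}.$$

## 4 Proof Outline

This section states the three lemmas behind the theorems. Complete proofs are in the appendices.

**Continuing Symmetric Problems to the Bellman Equation.** Let $\tilde P=P/\sqrt{\bar\rho}$. Stationarity and $\mathbb E[\rho|s]=1$ give $\mathbb E[q_\pm(F)]=\langle F,K_\pm F\rangle$, where
$$K_\pm=2I-e^{\pm i\alpha}\tilde P-e^{\mp i\alpha}\tilde P^*\succeq0 .$$
Put $K(z)=e^{-z}K_++e^zK_-$. For real $x$, the optimal head $F_x$ solves a linear system with the Hermitian matrix $K(x)$.

At the complex point $z=i\vartheta$, the coefficient of $\tilde P^*$ is $-2\cos(\alpha+\vartheta)=0$. The coefficients of $I$ and $\tilde P$ are $4\sin\alpha$ and $-2\sin2\alpha$. Hence
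$$K(i\vartheta)=4\sin\alpha\;T,\qquad K(0)=2(T+T^*)\succeq(4/H)\,I.\tag{9}$$
The Bellman equation is thus an analytic continuation of least-squares problems. The inverse $K(z)^{-1}$ is holomorphic for $|\operatorname{Im}z|<\pi/2$. The target point lies at distance $\vartheta$ from the real axis and $\alpha$ from the boundary, and these distances govern the noise and the bias.

**Lemma 4.1.** *For real $x$, $|c(x)|\le8e^{\kappa\vartheta-x^2}$. Let $d_b(z)=\cosh z+b\sinh z$. There is a grid $\mathsf X\subset\Delta\mathbb Z$ with $O((\kappa+\log H)^{3/2})$ points such that $\Delta\sum_{x\in\mathsf X}e^{-x^2}\cosh x\le2.3$ and*
$$\Big|1-\Delta\sum_{x\in\mathsf X}c(x)\frac{d_b(i\vartheta)}{d_b(x)}\Big|\le e^{-\kappa\alpha}\qquad\text{for all }b\in[-1,1].\tag{10}$$

Balancing the bias $e^{-\kappa\alpha}$ against the noise $e^{\kappa\vartheta}\sqrt\eta$ gives error of order $\eta^{\alpha/\pi}$.

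**TD Solutions along Nested Subspaces.** As a subspace grows, the increments of a regression solution are orthogonal. So $N$ of them cannot all be much larger than $N^{-1/2}$. TD solutions can move much more. Let $\Pi_t$ project $\ell^2(\mathbb Z)$ onto the coordinates with index at most $t$.

**Lemma 4.2.** *For every $N\ge1$ there are a contraction $C$ on real $\ell^2(\mathbb Z)$ and a unit vector $g$ such that $u_t=(I-\lambda\Pi_tC\Pi_t)^{-1}\Pi_tg$ satisfies*
$$\|u_t-u_{t-1}\|\ge HN^{-1/p}/24,\qquad t=1,\dots,N.$$

**A Martingale of MDPs.** We realize these subspaces as information about an MDP that is revealed gradually.

**Lemma 4.3.** *For $N,k\ge1$ and $\delta>0$ there are finite spaces, policies, and random problems $Q_0,\dots,Q_N$ with a common $\mu$, adapted to a filtration $(\mathcal F_t)$ of finite $\sigma$-algebras, such that:*

1. *$(Q_t)$ is a martingale;*
2. *$\|V_{Q_t}-V_{Q_{t-1}}\|\ge HN^{-1/p}/32$ always, for $t=1,\dots,N$;*
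3. *there is a martingale of probability laws $\tilde Q_t$ within total variation distance $\delta$ of $Q_t^{\otimes k}$.*

*If $\bar\rho=1$, the rewards are $\pm1$.*

The optimal risk of any loss is concave in $Q$, so it decreases in expectation along this martingale. To detect one jump of the value function at precision $\eta$, it must fall by about $\eta$. Normalization therefore allows only about $1/\eta$ detected jumps, and the same exponent $p$ appears.

## 5 Conclusions

One ordinary loss suffices for policy evaluation, but it must be minimized to precision $\Theta(\epsilon)^{\pi/\arccos(\gamma\sqrt{\bar\rho})}$, and no other loss does better. At polynomial precision, replacing the dual network of neural GTD takes about $\sqrt H$ rounds of minimization.

The lower bound concerns what follows from small excess risk. It is not a sample complexity bound for a particular optimizer. For $M\ge2$, the exponent is determined up to an additive $2$. For $\bar\rho>1$, the matching instances use rewards that are bounded only in mean square. With uniformly bounded rewards the on-policy lower bound still applies, and the exact off-policy exponent remains open.

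## A Proof of Theorem 3.1

Write $V=V_Q$ and $\|f\|_*^2=\langle f,K(0)f\rangle/(4H)$. By (9),
$$\|f\|/H\le\|f\|_*,\qquad \|V\|_*^2=\langle V,\bar r\rangle/H\le1.\tag{11}$$
Since $K(0)$ is real and self-adjoint, $\|\operatorname{Re}f\|_*\le\|f\|_*$. We analyze one round that starts from an estimate $v$ with $\|v\|\le5H/2$.

**Normalization.** Put $A_\pm=e^{\mp i\alpha}F_x(s)-F_x(s')/\sqrt{\bar\rho}$, so that $q_\pm(F_x)\ge\rho|A_\pm|^2$. By the Cauchy–Schwarz inequality,
$$e^{-x}q_+(F_x)+e^xq_-(F_x)\ge\rho\,\frac{|A_+-A_-|^2}{2\cosh x}=\rho\,\frac{2\sin^2\alpha}{\cosh x}|F_x(s)|^2 .$$
Completing the square shows that each bracket in (3) is nonnegative. Moreover,
$$\mathbb E[\rho\delta_v^2]^{1/2}\le1+(1+\lambda)\|v\|\le5H.$$
Therefore
$$L^\star(Q)\le L(0;Q)\le\frac{2.3\cdot25H^2}{2Z\sin^2\alpha}<1,$$
and a valid answer has excess risk at most $\eta$.

We have $\mathbb E[\rho\delta_v|s]=T(V-v)$, so the optimal heads are $U_x=K(x)^{-1}T(V-v)$. A valid answer thus satisfies
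$$\Delta\sum_xe^{-x^2}\langle F_x-U_x,K(x)(F_x-U_x)\rangle\le Z\eta.\tag{12}$$

**Bias.** The operator $W=K(0)^{-1/2}(K_--K_+)K(0)^{-1/2}$ is Hermitian. Its spectrum lies in $[-1,1]$ because $K_\pm\succeq0$. Also,
$$K(z)=K(0)^{1/2}(I\cosh z+W\sinh z)K(0)^{1/2}.$$
Let $\chi(b)$ be the expression inside the absolute value in (10). By (9),
$$V-v-4\Delta\sin\alpha\sum_xc(x)U_x=K(0)^{-1/2}\chi(W)K(0)^{1/2}(V-v).$$
By Lemma 4.1, the $\|\cdot\|_*$ norm of this function is at most $e^{-\kappa\alpha}\|V-v\|_*$.

**Noise.** We have $K(0)\preceq e^{|x|}K(x)$ and $\Delta\sum_xe^{-x^2+|x|}\le4.6$. The bound on $c$, the Cauchy–Schwarz inequality and (12) give
$$4\Delta\sin\alpha\sum_x|c(x)|\,\|F_x-U_x\|_*\le\frac{16\sin\alpha}{\sqrt H}e^{\kappa\vartheta}\sqrt{4.6\,Z\eta}\le200\,e^{\kappa\vartheta}\sqrt{H\eta}.$$

**Iteration.** Since $\vartheta/\alpha=(p-2)/2$, we have $e^{\kappa\vartheta}=(2/\epsilon)^{(p-2)/(2M)}$. Under (5), the noise term is therefore at most $\epsilon/(2M)$. Starting from (11), induction gives
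$$\|V-v_j\|_*\le e^{-j\kappa\alpha}+\frac{j\epsilon}{2M}\le\frac32 .$$
This also gives $\|v_j\|\le5H/2$, as the next round requires. At $j=M$ the middle expression equals $\epsilon$, and (11) proves the error bound. The number of heads follows from Lemma 4.1 and (1). ∎

### A.1 Proof of Lemma 4.1

For real $x$, both $|\Phi(x)|$ and $|\Phi(x+i\pi)|$ are at most $e^{\kappa\vartheta-x^2+\pi^2/4}$. Also $|\sinh(x-i\vartheta)|\ge\sin\vartheta=\lambda\ge1/2$. Since $2e^{\pi^2/4}/\pi<8$, the bound on $c$ follows.

Let $b=\tanh u$ with $u$ real, so that $d_b(z)=\cosh(z+u)/\cosh u$. Integrate
$$\frac{\Phi(z)}{d_b(z)\sinh(z-i\vartheta)}$$
around the strip $0\le\operatorname{Im}z\le\pi$. The denominator has period $i\pi$, and the vertical sides vanish by Gaussian decay. There are two poles.

- At $i\vartheta$ the residue is $1/d_b(i\vartheta)$, because $\Phi(i\vartheta)=1$.
- At $z_0=i\pi/2-u$ we have $d_b'(z_0)=i/\cosh u$ and $\sinh(z_0-i\vartheta)=i\cosh(u+i\vartheta)$. The residue is $-\Phi(z_0)/d_b(i\vartheta)$.

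Consequently,
$$\Big|1-d_b(i\vartheta)\int_{\mathbb R}\frac{c(x)}{d_b(x)}dx\Big|=|\Phi(z_0)|\le e^{-\kappa\alpha-\alpha^2}.\tag{13}$$
Since $d_b(x)\ge e^{-|x|}$, dominated convergence extends the bound to $b=\pm1$.

It remains to discretize. We have $|d_b(i\vartheta)|\le1$ and $e^{-\kappa\alpha}(1-e^{-\alpha^2})\ge e^{-2\kappa}/H$. A quadrature error of $e^{-2\kappa}/H$ therefore suffices for (10).

We use the following bound [Trefethen and Weideman, 2014, Theorem 5.1]. Suppose $f$ is holomorphic on $|\operatorname{Im}z|<a$, tends to zero uniformly at infinity there, and has $L^1$ norm at most $A$ on each horizontal line. Then
$$\Big|\Delta\sum_{x\in\Delta\mathbb Z}f(x)-\int f\Big|\le\frac{2A}{e^{2\pi a/\Delta}-1}.$$

Take $f=c/d_b$ and $a=1/4$. For $z=x+iy$ in this strip, $|\sinh(z-i\vartheta)|$ is bounded below by an absolute constant, since $\vartheta\in[\pi/6,\pi/2)$. Also $\operatorname{Re}d_b(z)\ge e^{-|x|}\cos y$. Hence $|f(z)|=O(e^{2\kappa-x^2+|x|})$, uniformly in $b$.

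For $\Delta\le1$, the grid $\mathsf X=\Delta\mathbb Z\cap[-X,X]$ therefore has quadrature error
$$O\big(e^{2\kappa}(e^{-\pi/(2\Delta)}+e^{-X^2/2})\big).$$
Take $1/\Delta$ and $X^2$ to be large absolute multiples of $\kappa+\log H$. This gives (10) and the stated number of points. It also gives the bound $2.3$, because $\int e^{-x^2}\cosh x\,dx=\sqrt\pi e^{1/4}<2.28$. ∎

## B Proof of Theorem 3.2

Set $R=\lceil24M/\eta\rceil\le25M/\eta$ and $N=R^M$. Take the martingale of Lemma 4.3 with $\delta=\eta/4$. Independently, draw $\tau$ uniformly from $\{0,\dots,N-1\}$. Let $t_j$ be $\tau$ rounded down to a multiple of $R^{M-j}$, so that $t_0=0$.

In round $j$, use a fixed selection rule to return an answer with
$$L_j(y_j;Q_{t_j})\le L_j^\star(Q_{t_j})+1/R.$$
For a minibatch loss, use $\tilde Q$ in place of $Q$ here and below. An answer that is $\eta/2$-valid for $\tilde Q_t$ is $\eta$-valid for $Q_t^{\otimes k}$, because all risks differ by at most $\eta/4$.

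Fix $j$ and $t\in\{\tau,\tau+1\}$. We bound the probability that $y_j$ *fails*, meaning that it is not $\eta/2$-valid for $Q_t$. The function $\Gamma_j=\min\{L_j^\star,2\}$ is concave with values in $[0,2]$. Condition on $\tau$ and $\mathcal F_{t_j}$, which determine the loss and the answer, and put
$$D=\Gamma_j(Q_{t_j})-\mathbb E[\Gamma_j(Q_t)\mid\tau,\mathcal F_{t_j}]\ge0 .$$

- If $L^\star_j(Q_{t_j})\ge2$, the nonnegative variable $2-\Gamma_j(Q_t)$ has conditional mean $D$. It is at least $1$ on failure.
- Otherwise, the nonnegative variable $L_j(y_j;Q_t)-\Gamma_j(Q_t)$ has conditional mean at most $D+1/R$, by the martingale property. It exceeds $\eta/2$ on failure.

In both cases, Markov's inequality bounds the conditional failure probability by $2(D+1/R)/\eta$.

Since $t\le t_j+R^{M-j}$, concavity gives
$$\mathbb E[D]\le\mathbb E\big[\Gamma_j(Q_{t_j})-\Gamma_j(Q_{t_j+R^{M-j}})\big].$$
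Now condition only on $t_{j-1}$ and $\mathcal F_{t_{j-1}}$. These determine all earlier answers, and hence $\Gamma_j$. The index $t_j$ is then uniform over the left endpoints of $R$ consecutive blocks of length $R^{M-j}$, independently of the martingale. The average over these blocks telescopes, so $\mathbb E[D]\le2/R$.

Each failure thus has probability at most $6/(R\eta)$. There are $2M$ pairs $(j,t)$, so with probability at least $1/2$ all answers are $\eta$-valid for both $Q_\tau$ and $Q_{\tau+1}$. For such an outcome, the reduction returns the same estimate on both problems. By Lemma 4.3, its error on one of them is at least $N^{-1/p}/64$, which gives (6). ∎

### B.1 Proof of Lemma 4.2

Identify $\ell^2(\mathbb Z)$ with $L^2$ of the unit circle under normalized measure, with coordinate $t$ corresponding to $z^t$. Set
$$\beta=\frac\vartheta\pi=\frac12-\frac1p,\qquad \varrho=1-\frac1{2N},\qquad w(z)=1-\varrho z,\qquad\varphi=2\beta\arg w.$$
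On the closed disc, $\operatorname{Re}w\ge1/(2N)$. Hence $|\varphi|\le\vartheta$ and $|\varphi|\le|\arg w|$.

**The contraction.** Define $\psi=\sin^2\alpha\;e^{i\varphi}/\cos\varphi$ on the circle. Then $\operatorname{Re}\psi=\sin^2\alpha$ and $|\psi|\le\sin\alpha$, so
$$|1-\psi|^2\le1-\sin^2\alpha=\lambda^2.$$
Let $C$ be multiplication by $(1-\psi)/\lambda$. It is a contraction, and it is real because $\psi(\bar z)=\overline{\psi(z)}$. The operator $I-\lambda C$ is multiplication by $\psi$.

**Wiener–Hopf factorization.** The function $\cos\varphi$ takes values in $[\sin\alpha,1]$ and is invariant under $z\mapsto\bar z$. So there is an outer function $o$ with real Taylor coefficients such that $|o|^2=\cos\varphi$ on the circle. Both $o$ and $1/o$ are bounded and holomorphic in the disc.

Put $a=o\,w^{-\beta}$ and $b=o\,w^\beta$, so that $\psi=\sin^2\alpha/(a\bar b)$. For any $g$, we claim that
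$$u_t=\bar b\;\Pi_t(ag)/\sin^2\alpha .$$
The right side lies in the range of $\Pi_t$, since $\bar b$ has only nonpositive frequencies. Its product with $\psi$ is $g-a^{-1}(I-\Pi_t)(ag)$, and the second term has only frequencies above $t$. It therefore solves $\Pi_t(\psi u_t)=\Pi_tg$, which proves the claim. Writing $(ag)_t$ for a Fourier coefficient, we obtain
$$\|u_t-u_{t-1}\|=|(ag)_t|\,\|b\|/\sin^2\alpha.\tag{14}$$

On the half circle $\operatorname{Re}z\le0$ we have $|w|\ge1$ and $|\arg w|\le\pi/4$. Hence $\|b\|^2\ge2^{-3/2}$.

**The vector $g$.** Let $g_0=a^{-1}w^{-2}$. We have $\cos\varphi\ge\operatorname{Re}w/|w|\ge1/(2N|w|)$ and $|w|\ge1/(2N)$. Thus
$$|g_0|^2=\frac{|w|^{2\beta-4}}{\cos\varphi}\le2N|w|^{2\beta-3}\le(2N)^{2-2\beta}|w|^{-2}.$$
Since $\int|w|^{-2}=(1-\varrho^2)^{-1}\le2N$, it follows that $\|g_0\|\le(2N)^{1+1/p}$.

Take the real unit vector $g=z^{1-N}g_0/\|g_0\|$. For $1\le t\le N$,
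$$(ag)_t=\frac{(t+N)\varrho^{\,t+N-1}}{\|g_0\|}\ge\frac{N/e}{(2N)^{1+1/p}}.$$
Insert this in (14), and use $p\ge3$ and $\sin^{-2}\alpha\ge H/2$. The resulting constant is $2^{-3/4}2^{-1/3}/(4e)>1/24$. ∎

### B.2 Proof of Lemma 4.3

We first use an infinite state space, where $P$, $\bar r$ and $V$ are defined by the same formulas in $L^2(\mu)$. We discretize at the end. A transition is built from three independent components.

**A ladder.** The level $l$ lies in $\{0,\dots,n\}$. The action *climb* sends $l$ to $l+1$ modulo $n+1$, and the action *reset* sends it to $0$. The target policy always climbs, and the behavior policy climbs with probability $1/\bar\rho$. The stationary law is $\mu_0(l)\propto\bar\rho^{-l}$.

Let $P_0$ be the target transition operator, and put $h(l)=((n+1)\mu_0(l))^{-1/2}$. Then $\|h\|=1$, and $P_0h=\sqrt{\bar\rho}\,h$ except at $l=n$. Hence
$$\|P_0h-\sqrt{\bar\rho}\,h\|\le\sqrt{\bar\rho/(n+1)}.\tag{15}$$
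If $\bar\rho=1$, take $n=0$. Then $h=1$ and the left side of (15) vanishes.

**A Gaussian pair.** Take $C,g,u_t$ from Lemma 4.2. Let $G,G'$ be jointly Gaussian sequences indexed by $\mathbb Z$, each with independent standard coordinates, such that
$$\mathbb E[G(u)G'(u')]=\langle u,Cu'\rangle.$$
Here $G(u)$ denotes the linear combination of the coordinates of $G$ with coefficients $u$. The pair exists because $C$ is a contraction. It satisfies $\mathbb E[G'(u)|G]=G(Cu)$ and $\mathbb E[G(u)|G']=G'(C^*u)$.

**Labels.** Let $\xi,\xi'$ be independent and uniform on $\{1,\dots,B\}$.

The MDP is indexed by signs $\sigma_t(\xi)$. They equal $1$ for $t\le0$, and are independent and uniform on $\{\pm1\}$ for $t\ge1$. Put $D_\xi=\operatorname{diag}(\sigma_t(\xi))_{t\in\mathbb Z}$. Given the signs, let $Q^\sigma$ be the law of the transition with
$$s=(l,\xi,D_\xi G),\qquad s'=(l',\xi',D_{\xi'}G'),\qquad r=h(l)\operatorname{sign}G(g).$$
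Both states have the same product law $\mu$, whatever the signs are, and $\mathbb E[\rho r^2]=1$.

Let $\mathcal F_t$ be generated by the signs with index at most $t$, and set $Q_t=\mathbb E[Q^\sigma|\mathcal F_t]$. This proves item 1.

**Item 3.** Let $\mathcal A$ be the event that no label occurs in two different transitions of the batch. Its probability is independent of the signs and is at least $1-2k^2/B$.

Given labels in $\mathcal A$, the $k$ factors of $(Q^\sigma)^{\otimes k}$ depend on disjoint sets of signs. Therefore
$$\tilde Q_t:=Q_t^{\otimes k}(\,\cdot\mid\mathcal A)=\mathbb E\big[(Q^\sigma)^{\otimes k}(\,\cdot\mid\mathcal A)\,\big|\,\mathcal F_t\big]$$
is a martingale. Taking $B>2k^2/\min\{\delta,1\}$ proves item 3.

**Item 2.** Write a state as $(l,\xi,\zeta)$. Define an isometry $\iota:L^2(\mu_0)\otimes\ell^2(\mathbb Z)\to L^2(\mu)$ by
$$\iota(\phi\otimes u)(l,\xi,\zeta)=\phi(l)\,\zeta(D_\xi u).$$
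Its restriction to $L^2(\mu_0)\otimes\operatorname{ran}\Pi_t$ is determined by $\mathcal F_t$. Let $\mathcal L_t$ be the image of this restriction, and let $\Lambda_t$ be the orthogonal projection onto $\mathcal L_t$.

The transition operator of $Q^\sigma$ and its adjoint satisfy
$$P^\sigma\iota(\phi\otimes u)=\iota(P_0\phi\otimes Cu),\qquad (P^\sigma)^*\iota(\phi\otimes u)=\iota(P_0^*\phi\otimes C^*u).$$
Since $\mu$ is fixed, the operator of $Q_t$ is $P_{Q_t}=\mathbb E[P^\sigma|\mathcal F_t]$. For $u\in\operatorname{ran}\Pi_t$, averaging the unrevealed signs replaces $Cu$ by $\Pi_tCu$ and $C^*u$ by $\Pi_tC^*u$. Thus $\mathcal L_t$ is invariant under both $P_{Q_t}$ and its adjoint. On this subspace, $P_{Q_t}$ acts as $P_0\otimes\Pi_tC\Pi_t$.

Next, $\mathbb E[G(u)\operatorname{sign}G(g)]=\sqrt{2/\pi}\,\langle g,u\rangle$. The projection of the mean reward onto $\mathcal L_t$ is therefore $\sqrt{2/\pi}\,\iota(h\otimes\Pi_tg)$. It follows that
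$$\Lambda_tV_{Q_t}=\sqrt{2/\pi}\;\iota\Big((I-\gamma P_0\otimes\Pi_tC\Pi_t)^{-1}(h\otimes\Pi_tg)\Big).$$
The inverse has norm at most $H$, and $\|u_t\|\le H$. By (15),
$$\big\|\Lambda_tV_{Q_t}-\sqrt{2/\pi}\;\iota(h\otimes u_t)\big\|\le H^2/\sqrt{n+1}.\tag{16}$$
The left side is zero if $\bar\rho=1$.

The law $Q_{t-1}$ is invariant under negating coordinate $t$ in both states, since this amounts to negating all the unrevealed signs $\sigma_t(\cdot)$. Hence $V_{Q_{t-1}}$ is even in $\zeta_t$. Every function in $\mathcal L_t\ominus\mathcal L_{t-1}$ is odd in $\zeta_t$, so $\Lambda_tV_{Q_{t-1}}=\Lambda_{t-1}V_{Q_{t-1}}$. Consequently,
$$\|V_{Q_t}-V_{Q_{t-1}}\|\ge\|\Lambda_tV_{Q_t}-\Lambda_{t-1}V_{Q_{t-1}}\|.$$
Apply (16) and Lemma 4.2, with $n$ large if $\bar\rho>1$. Since $\sqrt{2/\pi}/24>1/32$, item 2 holds with strict inequality.

**Discretization.** Take increasing finite partitions of $\mathbb R^{\mathbb Z}$ that generate its product $\sigma$-algebra. Replace $\zeta$ by its cell, keeping $l$ and $\xi$. The image of each $Q_t$ satisfies H1, and items 1 and 3 are preserved.

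Let $E$ be conditional expectation given the discretized state. The new value function solves $\hat V=E(\bar r+\gamma P\hat V)$, so
$$\hat V-V=\gamma EP(\hat V-V)+(EV-V).$$
Thus $\|\hat V-V\|\le H\|EV-V\|$, which tends to zero as the partition is refined. The laws $Q_0,\dots,Q_N$ take finitely many values, so one sufficiently fine partition preserves item 2 for all of them. ∎

## C Proofs of Corollaries 3.1 and 3.2

**Proof of (7).** Theorem 3.2 gives
$$\eta_M(\epsilon)\le25M(64\epsilon)^{p/M}.\tag{17}$$
For $M=1$ and $p\ge3$, this is at most $(192\epsilon)^p$. In the other direction, (1) gives
$$(200^2H)^{1/p}\le(20000\,p^2)^{1/p}<57.$$
So Theorem 3.1 implies $\eta_1(\epsilon)\ge(\epsilon/114)^p$.

**Proof of (8).** Put $\nu=\log(1/\epsilon)/\log(1/\eta)\le1/8$.

For the upper bound, take $M=\lceil4p\nu\rceil\le p$, so that $M^2\le5H$ by (1). Then
$$(\epsilon/2)^{(p-2)/M}\ge\epsilon^{2p/M}\ge\sqrt\eta,\qquad \frac{(\epsilon/2)^2}{(200M)^2H}\ge\frac{\epsilon^4}{H^2}\ge\sqrt\eta .$$
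Hence (5) holds.

For the lower bound we may assume $M\le p$, and then $25M\le\eta^{-1/2}$. Also $64\epsilon\le\epsilon^{1/3}$. So (17) gives $\eta^{3/2}\le\epsilon^{p/(3M)}$, that is, $M\ge2p\nu/9$. ∎

**Proof of Corollary 3.2.** From a segment, form the tuple
$$\Big(s_0,\ \frac1n\sum_{j<n}\gamma^jr_j,\ s_n\Big).$$
It defines an on-policy problem with discount $\gamma^n$ and value function $V/n$. Theorem 3.1 shows that the stated exponent is attained.

Conversely, take any on-policy problem with discount $\gamma^n$. Attach to the state a clock that advances modulo $n$. Make the original transition and pay its reward when the clock is $0$, and otherwise keep the state and pay zero. With discount $\gamma$, the value at clock $0$ is the original value.

Each segment of length $n$ contains exactly one original transition, so it is a function of that transition and an independent uniform clock. A loss on segments thus induces a loss on original transitions with the same risk. The errors on the original problem are at most those on the clocked problem times a factor depending only on $n$ and $\gamma$. Theorem 3.2 then shows that the exponent cannot be improved. ∎
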